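# Controllability and observability of simple grid graphs via cosines and Bézout's identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Notarstefano and Parlangeli on the controllability and observability of simple grid graphs. These are the cartesian products of any number of paths whose Laplacian has no repeated eigenvalue. The theorem identifies the nodes from which such a grid is uncontrollable (unobservable) and lists the corresponding eigenvalues and eigenvectors. We obtain all of its statements from one formula, by locating the zeros of the cosine eigenvectors with Bézout's identity. No result on the controllability of paths is assumed, and repeated prime factors of the side lengths need no separate treatment. For grids that need not be simple, the same eigenvectors give the polynomial test of those authors and a corrected form of their reflection theorem.

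## I. Introduction

Consensus networks, quantum walks and discretized diffusion equations lead to linear systems whose state matrix is a graph Laplacian. A basic question is at which nodes inputs must act for the state to be controllable or, dually, which nodes must be measured for it to be observable.

For grids with simple Laplacian spectrum, Notarstefano and Parlangeli [1, Theorem 3.6] showed that a single node fails exactly when one of its coordinates satisfies a congruence modulo an odd prime factor of the corresponding side length. They also described the modes that are lost. This paper gives a simpler proof of that theorem.

The related work falls into three groups. The first concerns paths. The proof in [1] reduces the problem to the path theorem of [2]. There the path is cut at the control nodes, the spectra of two families of tridiagonal blocks are computed, and their common eigenvalues are found. Side lengths with repeated odd prime factors are left to a remark. Dai, Yu and Xie [3] describe the leader sets of a path through minimal perfect critical sets, again using tridiagonal blocks. Aguilar and Gharesifard [4] study paths with a broadcast input through their explicit eigenvectors, and Maks [5] treats the adjacency matrix. The greatest common divisor that we use already occurs, for one node, in the proof of [2, Theorem 4.4]. A similar one occurs in recent work of Liu and Shan [6].

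The second group concerns cartesian products. Their eigenvectors are products of eigenvectors of the factors [7], and their controllability is studied in general in [8].

The third group concerns the cosine eigenvectors of a path, which form the classical discrete cosine basis [9]. Li, Zhang, Liu, Zou and Hu [10] use this basis to find the least number of control nodes of a two-dimensional grid. Thus our ingredients are all known. We have not found them combined into a proof of the full theorem of [1].

The contribution is twofold. First, we prove that theorem without cutting any path and without factoring the side lengths. A cosine of frequency $\theta$ vanishes at node $j$ exactly when $(2j-1)\theta$ is an odd integer, and Bézout's identity turns this into a condition on one greatest common divisor. For a simple grid, this determines the uncontrollable modes from every product set of nodes. The three statements of the theorem are special cases.

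Second, we derive the other two theorems of [1], which concern multiple eigenvalues, in every dimension. One of them needs an additional hypothesis, which we show to be necessary and sufficient.

Section II sets up the problem, and Section III proves the main theorem. Sections IV and V treat general grids and are not needed for that proof.

*Notation.* We write $[n]=\{1,\dots,n\}$, $e_i$ for a canonical basis vector, and $\Pi$ for the matrix that reverses the entries of a vector. Vectors are viewed as functions on the nodes, so that $(u_1\otimes\dots\otimes u_d)(i)=u_1(i_1)\cdots u_d(i_d)$. "Odd" always means "an odd integer". Statement numbers from [1] and [2] refer to the arXiv versions.

## II. Problem set-up

### A. Paths and grids

The path $P_n$ has node set $[n]$, with consecutive integers adjacent. Its Laplacian acts by

$$(L_nx)(j)=2x(j)-x(j-1)-x(j+1),\qquad\text{where } x(0):=x(1),\quad x(n+1):=x(n). \tag{1}$$

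The grid $G=P_{n_1}\Box\cdots\Box P_{n_d}$ has nodes $i=[i_1,\dots,i_d]$ with $i_\ell\in[n_\ell]$. Its Laplacian $L$ is the sum over $\ell$ of $L_{n_\ell}$ acting on the $\ell$th coordinate. The grid is *simple* if all eigenvalues of $L$ are simple. By Lemma 3.1 below, this agrees with the definition in [1].

### B. Controllability and observability

Let $S$ be a nonempty set of nodes, let $B$ have columns $e_i$, $i\in S$, and let $\alpha\ne0$. We consider the system

$$\dot x=\alpha Lx+Bu,\qquad y=B^Tx.$$

By Kalman's description, the controllable subspace is spanned by the vectors $L^ke_i$ with $k\ge0$ and $i\in S$. Since $L$ is symmetric, its orthogonal complement is

$$X(S)=\{x \mid (L^kx)(i)=0\text{ for all }k\ge0,\ i\in S\},$$

which is also the unobservable subspace. So $G$ is controllable from $S$ if and only if it is observable from $S$, if and only if $X(S)=\{0\}$. From now on we speak only of controllability.

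An eigenvector of $L$ that vanishes on $S$ is called *uncontrollable from $S$*, and so is its eigenvalue. The following is the Popov–Belevitch–Hautus test for symmetric matrices.

**Lemma 2.1 (PBH test).** *The space $X(S)$ is spanned by the eigenvectors that are uncontrollable from $S$.*

*Proof.* The space $X(S)$ is invariant under the symmetric matrix $L$, so it is spanned by eigenvectors. An eigenvector lies in $X(S)$ exactly when it vanishes on $S$. ∎

## III. Controllability and observability of simple grid graphs

### A. Cosine eigenvectors

For real $\theta$ and integer $j$, put

$$c_\theta(j)=\cos\frac{(2j-1)\theta\pi}{2},\qquad \lambda(\theta)=2-2\cos\theta\pi.$$

Let $\Theta_n=\{0,\frac1n,\dots,\frac{n-1}{n}\}$ and $\Theta=\Theta_{n_1}\times\dots\times\Theta_{n_d}$.

**Lemma 3.1 (Eigenstructure of the grid).** *The vectors $c_\theta$, $\theta\in\Theta_n$, restricted to $[n]$, form an orthogonal eigenbasis of $L_n$, with distinct eigenvalues $\lambda(\theta)$. Hence the vectors*

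$$w_\theta=c_{\theta_1}\otimes\dots\otimes c_{\theta_d},\qquad\theta\in\Theta,$$

*form an orthogonal eigenbasis of $L$, with eigenvalues $\Lambda(\theta)=\lambda(\theta_1)+\dots+\lambda(\theta_d)$.*

*Proof.* The addition formula for the cosine gives

$$2c_\theta(j)-c_\theta(j-1)-c_\theta(j+1)=\lambda(\theta)c_\theta(j). \tag{2}$$

We have $c_\theta(0)=c_\theta(1)>0$, since $0\le\theta<1$. We also have $c_\theta(n+1)=c_\theta(n)$, since the two angles sum to $2n\theta\pi\in2\pi\mathbb Z$. By (1), $c_\theta$ is an eigenvector of $L_n$. The $n$ eigenvalues are distinct because $\lambda$ is strictly increasing on $[0,1)$, so these vectors form an orthogonal basis.

Products of orthogonal bases form an orthogonal basis, and the $\ell$th summand of $L$ multiplies $w_\theta$ by $\lambda(\theta_\ell)$. ∎

### B. Uncontrollable eigenvalues and eigenvectors

The next lemma contains the arithmetic of the problem.

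**Lemma 3.2 (Zeros of a cosine).** *Let $J\subseteq[n]$ be nonempty, and let $g$ be the greatest common divisor of $n$ and the numbers $2j-1$, $j\in J$. For $\theta\in\Theta_n$, the vector $c_\theta$ vanishes on $J$ if and only if $g\theta$ is odd. These frequencies are $\theta=(2\nu-1)/g$ with $1\le\nu\le(g-1)/2$.*

*Proof.* We have $c_\theta(j)=0$ exactly when $(2j-1)\theta$ is odd. If $g\theta$ is odd, then so is

$$(2j-1)\theta=\frac{2j-1}{g}\cdot g\theta\qquad (j\in J).$$

Conversely, suppose that all these numbers are odd. Since $n\theta$ is also an integer, Bézout's identity shows that $g\theta$ is an integer. It divides an odd number, so it is odd. The list of frequencies follows because $g$ is an odd divisor of $n$ and $0\le\theta<1$. ∎

A *box* is a nonempty set of nodes of the form $J_1\times\dots\times J_d$. We write $g_\ell$ for the divisor that Lemma 3.2 attaches to $J_\ell\subseteq[n_\ell]$.

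**Proposition 3.3 (Uncontrollable modes from a box).** *Let $G$ be simple and let $S$ be a box. Up to scaling, the eigenvectors uncontrollable from $S$ are exactly*

$$w_\theta,\qquad \theta\in\Theta,\quad g_\ell\theta_\ell\text{ odd for some }\ell. \tag{3}$$

*They form a basis of $X(S)$. In particular, $G$ is controllable from $S$ if and only if $g_1=\dots=g_d=1$.*

*Proof.* Since $G$ is simple, every eigenvector is a multiple of some $w_\theta$. This product vanishes on the box exactly when some factor $c_{\theta_\ell}$ vanishes on all of $J_\ell$. Now apply Lemmas 3.2 and 2.1. ∎

To state the theorem in its original form, we need the notation of [1], [2]. For an odd divisor $q$ of $n$, let

$$I_n^q=\Big\{kq-\tfrac{q-1}{2}\ \Big|\ k\in[n/q]\Big\}=\{j\in[n]\mid q\text{ divides }2j-1\}. \tag{4}$$

The two sets agree because $j=kq-\frac{q-1}2$ means $2j-1=(2k-1)q$.

Suppose that $q=2h+1\ge3$, and let $N_h$ be the leading $h\times h$ submatrix of $L_n$. For $\nu\in[h]$, let $v$ be an eigenvector of $N_h$ for the eigenvalue $2-2\cos\frac{(2\nu-1)\pi}{q}$. The proof below shows that $v$ exists and is unique up to scaling. Define $V_{q,\nu}\in\mathbb R^n$ by

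$$V_{q,\nu}^T=[\,b,\ -b,\ b,\ \dots,\ (-1)^{n/q-1}b\,],\qquad b=[\,v^T,\ 0,\ -(\Pi v)^T\,].$$

Given a direction $\ell$ and an odd divisor $q\ge3$ of $n_\ell$, let $\mathcal E(\ell,q)$ be the family of pairs

$$\Big(\,2-2\cos\frac{(2\nu-1)\pi}{q}+\sum_{\kappa\ne\ell}\lambda_\kappa\,,\ \ u_1\otimes\dots\otimes u_{\ell-1}\otimes V_{q,\nu}\otimes u_{\ell+1}\otimes\dots\otimes u_d\Big).$$

Here $V_{q,\nu}\in\mathbb R^{n_\ell}$, $1\le\nu\le(q-1)/2$, and $(\lambda_\kappa,u_\kappa)$ is any eigenpair of $L_{n_\kappa}$.

**Theorem 3.4 (Simple grids; Notarstefano and Parlangeli).** *Let $G=P_{n_1}\Box\cdots\Box P_{n_d}$ be simple.*

*(i) The grid is uncontrollable (unobservable) from a node $i$ if and only if, for some direction $\ell$ and some odd prime $p$ dividing $n_\ell$,*

$$n_\ell-i_\ell\equiv i_\ell-1\pmod p. \tag{5}$$

*(ii) Let $p$ be an odd prime dividing $n_\ell$. The grid is uncontrollable (unobservable) from the set $\{i\mid i_\ell\in I^p_{n_\ell}\}$. The uncontrollable (unobservable) eigenpairs are exactly those of $\mathcal E(\ell,p)$.*

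*(iii) Let $i$ be a node. For each $\ell$, let $q_\ell$ be the product, over the odd primes $p$ dividing $n_\ell$, of the largest power $p^a$, $a\geq0$, that divides $n_\ell$ and satisfies $i_\ell\in I_{n_\ell}^{p^a}$. The eigenpairs uncontrollable (unobservable) from $i$ are exactly those of the families $\mathcal E(\ell,q_\ell)$, where $\ell$ ranges over the directions in which (5) holds for some odd prime $p$ dividing $n_\ell$.*

*Proof.* We first identify $V_{q,\nu}$ with a cosine. Let $\theta=(2\nu-1)/q$. Since $q\theta$ is odd,

$$c_\theta(j+q)=-c_\theta(j),\qquad c_\theta(q+1-j)=-c_\theta(j),$$

and in particular $c_\theta(h+1)=0$. So $c_\theta$ has the block form of $V_{q,\nu}$, with $v=[c_\theta(1),\dots,c_\theta(h)]^T\neq0$. The first $h$ rows of $L_nc_\theta=\lambda(\theta)c_\theta$ read $N_hv=\lambda(\theta)v$. The $h$ choices of $\nu$ give $h$ distinct eigenvalues of $N_h$, so $v$ is unique up to scaling. Therefore, up to scaling, $\mathcal E(\ell,q)$ consists of the pairs $(\Lambda(\theta),w_\theta)$, $\theta\in\Theta$, with $q\theta_\ell$ odd.

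By Proposition 3.3, it remains to compute the numbers $g_\ell$.

(i) A node is a box with $g_\ell=\gcd(n_\ell,2i_\ell-1)$. For $p$ dividing $n_\ell$, condition (5) says that $p$ divides $2i_\ell-1$. So (5) holds for some such odd prime exactly when $g_\ell>1$.

(ii) The set is a box. By (4), the numbers $2j-1$ with $j\in I^p_{n_\ell}$ are multiples of $p$ and include $p$ itself, so $g_\ell=p$. For $\kappa\ne\ell$ we have $1\in J_\kappa$, so $g_\kappa=1$.

(iii) By (4), $q_\ell=\gcd(n_\ell,2i_\ell-1)=g_\ell$. As in (i), the directions in question are those with $g_\ell>1$. ∎

Statement (iii) includes the case of repeated prime factors described in [1, Remark A.2]. Every path is simple, so $d=1$ gives the results of [2] on which the original proof relies.

Counting the frequencies that do not appear in (3) shows that the controllable subspace of a simple grid, from a box, has dimension

$$\prod_{\ell=1}^d\Big(n_\ell-\frac{g_\ell-1}{2}\Big).$$

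For example, take the simple $7\times15$ grid of [1]. The nodes $[1,1]$, $[1,2]$ and $[4,8]$ have $(g_1,g_2)=(1,1)$, $(1,3)$ and $(7,15)$. The dimensions are $105$, $98$ and $32$.

Lemma 3.2 also handles sets that are not boxes. The next statement is a $d$-dimensional form of the test in [1, Proposition 3.7].

**Proposition 3.5 (Test for a set of nodes).** *A simple grid is uncontrollable from a nonempty set $S$ if and only if there are a set $D$ of directions and odd primes $p_\ell\mid n_\ell$, $\ell\in D$, such that every $i\in S$ satisfies $p_\ell\mid 2i_\ell-1$ for some $\ell\in D$.*

*Proof.* Given such primes, take $\theta_\ell=1/p_\ell$ for $\ell\in D$ and $\theta_\ell=0$ otherwise. Then $w_\theta$ vanishes on $S$.

Conversely, if the grid is uncontrollable from $S$, then some $w_\theta$ vanishes on $S$. Let $J_\ell$ be the zero set of $c_{\theta_\ell}$ in $[n_\ell]$, and let $D=\{\ell\mid J_\ell\neq\emptyset\}$. Every $i\in S$ has $i_\ell\in J_\ell$ for some $\ell\in D$. Lemma 3.2 gives $g_\ell>1$ for $\ell\in D$, and we take for $p_\ell$ any prime factor of $g_\ell$. ∎

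## IV. Eigenvector symmetries of general grid graphs

We now drop the assumption that $G$ is simple. Let $m_\ell$ divide $n_\ell$ for each $\ell$. Then $G$ is tiled by copies of the *brick* $G_0=P_{m_1}\Box\cdots\Box P_{m_d}$.

For $j=km+r$ with $k\ge0$ and $r\in[m]$, let $f_m(j)=r$ if $k$ is even, and $f_m(j)=m+1-r$ if $k$ is odd. Put $f(i)=[f_{m_1}(i_1),\dots,f_{m_d}(i_d)]$. For a vector $x_0$ on $G_0$, the vector $x_0\circ f$ is obtained by reflecting $x_0$ from each brick to the next.

**Theorem 4.1 (Reflection of brick eigenvectors).** *Every eigenvalue $\sigma$ of $G_0$ is an eigenvalue of $G$, and $x_0\mapsto x_0\circ f$ maps the $\sigma$-eigenspace of $G_0$ injectively into that of $G$. All $\sigma$-eigenvectors of $G$ arise in this way if and only if $\sigma$ has the same multiplicity in $G_0$ and in $G$.*

*Proof.* For $\theta\in\Theta_m$, the function $c_\theta$ has period $2m$ and satisfies $c_\theta(1-j)=c_\theta(j)$. Since $f_m(j)$ is congruent to $j$ or $1-j$ modulo $2m$, we get $c_\theta\circ f_m=c_\theta$. Also $\Theta_{m_\ell}\subseteq\Theta_{n_\ell}$. So the map sends each basis vector $w_\theta$ of $G_0$ to the basis vector $w_\theta$ of $G$, which has the same eigenvalue. The last claim follows by comparing dimensions. ∎

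**Remark 4.2 (The multiplicity condition).** In [1, Theorem 4.5], every $\sigma$-eigenvector of $G$ is said to have the reflected form, with no condition on multiplicities. The condition cannot be omitted. Take the $2\times3$ brick in the $4\times6$ grid. The number $2=\Lambda(\frac12,0)$ is an eigenvalue of the brick. The grid eigenvector $w_{(0,1/2)}$ also has eigenvalue $2$. Its values at $[1,3]$ and $[1,4]$ are $-1/\sqrt2$ and $1/\sqrt2$, although $f$ identifies these two nodes.

## V. Controllability and observability of general grid graphs

As in [1], define polynomials by

$$\varphi_1(s)=1,\qquad\varphi_2(s)=1-s,\qquad\varphi_r(s)=(2-s)\varphi_{r-1}(s)-\varphi_{r-2}(s).$$

**Theorem 5.1 (Polynomial test).** *Let $\sigma$ be an eigenvalue of any grid, and let $\theta^1,\dots,\theta^\mu$ be the elements of $\Theta$ with $\Lambda(\theta)=\sigma$. Then $\sigma$ is uncontrollable from $S$ if and only if the matrix*

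$$M_{i,k}=\prod_{\ell=1}^d\varphi_{i_\ell}\big(\lambda(\theta^k_\ell)\big),\qquad i\in S,\quad k\in[\mu],$$

*has rank less than $\mu$.*

*Proof.* By (2) and $c_\theta(0)=c_\theta(1)$, we have $c_\theta(r)=\varphi_r(\lambda(\theta))\,c_\theta(1)$ for $r\ge1$. So column $k$ of $M$ is a nonzero multiple of the restriction of $w_{\theta^k}$ to $S$. These restrictions are linearly dependent exactly when some $\sigma$-eigenvector vanishes on $S$. ∎

For $d=\mu=|S|=2$, the condition is $\det M=0$, which is [1, Theorem 5.3].

Finally, statement (ii) of Theorem 3.4 extends to grids that are not simple. An argument of the same kind is used for a boundary row in the proof of [10, Theorem 1].

**Proposition 5.2 (Control from full slices).** *Let $G$ be any grid, let $J\subseteq[n_\ell]$ be nonempty with divisor $g$ as in Lemma 3.2, and let $S=\{i\mid i_\ell\in J\}$. The vectors $w_\theta$, $\theta\in\Theta$, with $g\theta_\ell$ odd form a basis of $X(S)$.*

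*Proof.* These vectors lie in $X(S)$ by Lemma 3.2. Conversely, let $x=\sum_{\Lambda(\theta)=\sigma}a_\theta w_\theta$ be an eigenvector that vanishes on $S$. Write $\theta'$ for $\theta$ with its $\ell$th entry deleted. Restricting $x$ to the slice $i_\ell=j$, for $j\in J$, gives

$$\sum_{\Lambda(\theta)=\sigma}a_\theta\,c_{\theta_\ell}(j)\,w_{\theta'}=0.$$

The tuples $\theta'$ in this sum are distinct, because $\theta'$ and $\sigma$ determine $\lambda(\theta_\ell)$ and hence $\theta_\ell$. So the vectors $w_{\theta'}$ are linearly independent. Whenever $a_\theta\neq0$, the vector $c_{\theta_\ell}$ therefore vanishes on $J$. Lemmas 3.2 and 2.1 finish the proof. ∎

## VI. Conclusions

The controllability and observability of a simple grid from a box of nodes are decided by one greatest common divisor in each direction. This follows from the cosine eigenvectors and Bézout's identity, and it contains the theorem of Notarstefano and Parlangeli, including the lists of eigenvalues and eigenvectors. For grids with multiple eigenvalues, the same divisor decides controllability from unions of parallel slices, and arbitrary sets of nodes are covered by a rank test.
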